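# On Bounding the Dimension of a Learnable Space

Claude

*Autonomous unpublished manuscript*

**Keywords:** Learning sets, learning functions, polynomial dimension, halving, exception lists.

**Abstract.** Natarajan (1989) proved that a space of sets or functions is learnable from polynomially many examples if and only if it has polynomial dimension. This paper gives a short, self-contained proof. For the hard direction, we run the learner on random data and overwrite its output at a few random places. A halving argument then names every function in the space by a short list of examples. The proof needs neither shattering nor boosting, and it treats sets, functions and randomized learners at once. One further guess covers learning with background information.

## 1. Introduction

The subject of this paper is the main theorem of Natarajan (1989): polynomially many examples suffice to learn a space exactly when the logarithm of its size grows at most polynomially with the string length. This is his Theorem 1 for sets and his Theorem 3 for functions. His Theorem 5 extends it to learners that also receive advice. Sufficiency is a union bound, and the difficulty lies in showing that a learnable space must be small.

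There are two standard routes to this conclusion. The first is Natarajan's own, and joins two separate results. One says that a large space shatters a large set. For concepts this is the lemma of Sauer (1972) and others, which has a short inductive proof due to Pajor (1985). For functions it calls for a generalized notion of shattering and a lemma to match; see Haussler and Long (1995) and Hanneke, Meng, Moran, and Shaeiri (2026) for sharper versions. The other result says that a shattered set is hard to learn (Blumer, Ehrenfeucht, Haussler, & Warmuth, 1989).

The second route is boosting (Schapire, 1990; Freund, 1995). One writes each function as a majority vote of a few outputs of the learner and counts the possible votes. Finding those outputs takes either an adaptively reweighted sequence of distributions with a convergence analysis, or the minimax theorem with a concentration inequality. David, Moran, and Yehudayoff (2016) give the resulting compression scheme for many-valued functions.

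Our proof dispenses with both sets of tools. It invokes the learner only under the uniform distribution on a list of examples, and never amplifies its accuracy. Apart from counting lists and taking an average, it uses one fact: two disjoint parts of an event cannot each carry more than half of its probability.

The ingredients have a history. Correcting a learner by a list of exceptions is due to Board and Pitt (1992). Halving goes back to Barzdin and Freivalds (1972) and Littlestone (1988), and Cesa-Bianchi, Freund, Helmbold, and Warmuth (1996) apply it to predictors augmented with their possible mistakes. Floyd and Warmuth (1995) name a concept by the mistakes made on it.

The closest arguments come from other subjects. Aaronson (2005) replaces an amplified quantum message by a random one and conditions on counterexamples. In private learning, Feldman and Xiao (2015), Gonen, Hazan, and Moran (2019), and Alon, Moran, Schefler, and Yehudayoff (2023) pass from distributions over hypotheses to mistake bounds. In particular, the Boolean case of our Lemma 2 follows from the last of these papers and a standard count. What we contribute is the direct combination of these ideas into a proof of Natarajan's theorem, which to our knowledge has not appeared before.

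Section 2 fixes the framework, and Section 3 contains the whole proof. Section 4 adds background information. The Appendix, on which nothing else depends, gives a variant for learners of fixed accuracy. Natarajan's results on running time and on continuous spaces are not treated here.

## 2. Preliminaries

We work in Natarajan's Framework 1. Let $\Sigma=\{0,1\}$. A *space of functions* $F$ is a nonempty set of functions from $\Sigma^*$ to $\Sigma^*$. A *space of concepts* is the special case in which all values are 0 or 1, so it needs no separate treatment. Logarithms are to base 2.

For a length parameter $n\ge1$, let $X$ be the set of strings of length at most $n$, and put
$$Z=X\times X,\qquad b=2n+2,\qquad\text{so that } |Z|<2^b .$$

**Definition.** The *projection* $f_n:X\to X$ of $f\in F$ sends $x$ to $f(x)$, cut to its first $n$ bits if it is longer. Let $F_n=\{f_n\mid f\in F\}$ and $\dim(F_n)=\log|F_n|$. The space $F$ has *polynomial dimension* if $\dim(F_n)$ is bounded by a polynomial in $n$.

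An *example* for $f:X\to X$ is a pair $(x,f(x))\in Z$. A function $g$ is *consistent* with a list of pairs if $g(x)=y$ for every entry $(x,y)$. Lists may contain repetitions.

**Definition.** $F$ is *feasibly learnable* if there are an algorithm[1] $A$ and a polynomial $m(n,h)$ with the following properties.

(a) On input $n$ and $h$, the algorithm receives $m(n,h)$ examples for an unknown $f\in F_n$. Their first coordinates are drawn independently from an unknown distribution $P$ on $X$.

(b) For every such $f$ and $P$, with probability at least $1-1/h$, the algorithm outputs a member of $F$ whose projection differs from $f$ on a set of $P$-measure at most $1/h$.

**Remark.** A learner that draws examples on demand fits this definition, since it may ignore those it does not need. For the same reason we may take $m=m(n,h)$ to be a positive integer. With $n$ and $h$ fixed, we write $A(U)$ for the projection of the output on a list $U\in Z^m$. We will feed $A$ arbitrary lists, so if it gives no valid output we let $A(U)$ be a fixed default function. □

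## 3. Learnability and dimension

A string of $k$ fair coin tosses fits $k$ prescribed bits with probability $2^{-k}$. We first show that a learner supplies a random function that beats this figure on every list of $k$ examples, without seeing the list. We then show that only a small space admits such a function.

**Lemma 1 (Guessing Lemma).** Let $A$ learn $F$. Fix $n$, and put $h=2b+1$, $m=m(n,h)$ and $k=hm$. There is a random function $g:X\to X$ such that, for every $f\in F_n$ and every list $S$ of $k$ examples for $f$,
$$\Pr[\,g\text{ is consistent with }S\,]>2^{-k}.\tag{1}$$

**Proof.** Draw lists $U$ and $V$ independently and uniformly from $Z^m$. To form $g$, start with $A(U)$ and reset the value at $x$ to $y$ for each entry $(x,y)$ of $V$ in turn.

Fix $S$. If $A$ is fed $m$ independent uniformly chosen entries of $S$, then with probability at least $1/2$ its output is wrong on at most $k/h=m$ entries of $S$. By averaging, the same holds for some fixed input $U_0\in Z^m$, the probability now being over the coins of $A$. Whenever at most $m$ entries are wrong, some value of $V$ makes $g$ consistent with $S$: list the wrong entries, and pad to length $m$ with any entries of $S$. So the probability in (1) is at least
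$$|Z|^{-m}\cdot\tfrac12\cdot|Z|^{-m}\;>\;2^{-2bm-1}\;\ge\;2^{-k}.\qquad\square$$

**Lemma 2 (Halving Lemma).** If a random function $g$ satisfies (1) for every $f\in F_n$ and every list $S$ of $k$ examples for $f$, then $|F_n|\le|Z|^k$.

**Proof.** For any list $S$, let $p(S)$ be the probability that $g$ is consistent with $S$. Given $f\in F_n$, start with the empty list. As long as appending some example for $f$ would reduce $p$ to at most half its current value, append one such example. After $j$ steps $p\le2^{-j}$, so by (1) the process stops at a list $S_f$ of length less than $k$.

Since the process has stopped, for every $x\in X$ the value $y=f(x)$ satisfies
$$\Pr[\,g\text{ is consistent with }S_f\text{ and }g(x)=y\,]>\tfrac12\,p(S_f).$$
No two values of $y$ can both satisfy this inequality. Hence $S_f$ determines $f$, and there are at most $|Z|^k$ lists of length less than $k$. □

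**Example 1.** Let $F$ consist of the concepts with at most one member. Let $g$ take the value 1 at each string independently with probability $1/4$, and the value 0 otherwise. Then (1) holds with $k=3$, because $\frac14(\frac34)^2>\frac18$. The process of Lemma 2 names the empty concept by the empty list, and the concept $\{x\}$ by the single example $(x,1)$. □

**Theorem 1** (Natarajan, 1989, Theorems 1 and 3)**.** For a space $F$ of concepts or functions, feasible learnability is equivalent to polynomial dimension.

**Proof.** (Necessity) If $F$ is feasibly learnable, Lemmas 1 and 2 give
$$\dim(F_n)\le bk=(2n+2)(4n+5)\,m(n,4n+5),$$
which is a polynomial in $n$.

(Sufficiency) This is the usual argument (Blumer, Ehrenfeucht, Haussler, & Warmuth, 1987; Natarajan, 1989). Let $\dim(F_n)\le d(n)$ for a polynomial $d$. Take $m\ge h(d(n)+\log h)$ examples, and output any member of $F$ whose projection is consistent with them. A fixed member of $F_n$ with error greater than $1/h$ is consistent with probability at most
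$$(1-1/h)^m\le 2^{-m/h}\le 2^{-d(n)}/h.$$
There are at most $2^{d(n)}$ such members, so the learner fails with probability at most $1/h$. □

**Remark.** The choice of $h$ is what makes the proof work. The sample and the corrections together cost $2bm$ bits to guess, yet they account for $hm$ examples. Once $h>2b$, this is less than one bit per example, however $m$ depends on $h$. Note also that the proof of necessity never uses the requirement that the learner's output lie in $F$. □

## 4. Learning with background information

Natarajan's Framework 2 lets a teacher give the learner a hint about the target.

**Definition.** A *theory* for $F$ is a function $T:F\to\Sigma^*$. The space $F$ is *feasibly learnable in Framework 2* if, for some theory $T$ and polynomial $l(n,h)$, the definition of Section 2 can be met by a learner that also reads the first $l(n,h)$ bits of $T(f)$, where $f\in F$ is the target.

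**Theorem 2** (Natarajan, 1989, Theorem 5)**.** Feasible learnability in Framework 2 is also equivalent to polynomial dimension.

**Proof.** (Necessity) By supplying unused examples, assume $m\ge l+2$. In Lemma 1, guess the hint as well, uniformly among the fewer than $2^{l+1}$ strings of length at most $l$. Given $S$, fix a member of $F$ whose projection is consistent with $S$. Its hint is guessed with probability greater than $2^{-l-1}$, and in that event the proof of Lemma 1 applies unchanged. So the probability in (1) exceeds
$$2^{-l-1}\,2^{-2bm-1}\ge2^{-2bm-m}=2^{-k},$$
and Lemma 2 again gives $\dim(F_n)\le bk$.

(Sufficiency) Ignore the hint and apply Theorem 1. □

**Remark.** The hint is selected after $S$ is fixed. The proof therefore stands even if the teacher may tailor the hint to the distribution $P$ as well as to the target. □

## 5. Conclusion

We proved Natarajan's characterization in both of his frameworks by guessing a corrected output of the learner and then halving. The theorems are obtained exactly as stated, with no added assumption on the space or the learner.

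The price of the shorter argument is a larger polynomial, whose degree the theorems leave unspecified. Shattering gives $\dim(F_n)=O(nm)$, where $m$ is the number of examples at a constant value of $h$. Section 3 gives $O(n^2m)$ with $m$ taken at $h=4n+5$, and the Appendix gives $O(n^2m)$ with $m$ taken at $h=5$. For sharp bounds on the number of examples, shattering remains the appropriate tool.

## Appendix

The corrections can be replaced by weights, in the manner of Littlestone and Warmuth (1994). The learner is then needed only at one fixed accuracy.

**Claim.** If $A$ learns $F$ and $m=m(n,5)$, then $\dim(F_n)\le5b(bm+1)$.

**Proof.** Take $h=5$, and let $g=A(U)$ with $U$ uniform on $Z^m$. Score an entry $(x,y)$ as $3/2$ if $g(x)=y$ and as $1/2$ otherwise. Let $W(S)$ be the expected product of the scores of the entries of $S$.

Let $S$ be a list of $s\ge1$ examples for some $f\in F_n$. By the averaging in Lemma 1, with probability greater than $2^{-bm-1}$ the function $g$ is wrong on at most $s/5$ entries. In that event the product is at least $(81/32)^{s/5}\ge2^{s/5}$. Thus $W(S)>1$ whenever $s\ge5(bm+1)$. The empty list has $W=1$, so we may choose a longest list $S_f$ of examples for $f$ with $W(S_f)\le1$. Its length is less than $5(bm+1)$.

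Suppose that $S_f=S_{f'}=S$ while $f(x)\ne f'(x)$. By maximality, appending either $(x,f(x))$ or $(x,f'(x))$ to $S$ gives a value of $W$ greater than 1. But $g(x)$ matches at most one of the two labels, so the two values sum to at most $(\frac32+\frac12)W(S)\le2$, a contradiction. Hence $S_f$ determines $f$, and $|F_n|\le|Z|^{5(bm+1)}$. □

## Notes

1. As in Natarajan (1989), running time is unrestricted and non-computable primitives are allowed. The algorithm may also toss coins.
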